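\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{a4wide}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sfX}{\mathsf{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cdott}{{\,\cdot\,}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tonw}{\,\underset{n\to\infty}{\overset{\text{\rm w}}{\longrightarrow}}\,}

\allowdisplaybreaks

\begin{document}
\centerline{\large A sharp threshold for the Gibbs conditioning principle}
\vspace{2mm}
\centerline{\large for independent random variables with a log-concavity defect}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

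\paragraph{Abstract}
Let $\sfX=(X_1,X_2,\dots)$ be independent nonnegative integer variables with laws $\nu_i$ and partial sums $S_n$, and let $\sfX^\lambda$ have the tilted marginals $\nu_i^\lambda(x)\propto\lambda^x\nu_i(x)$. Fix $\lambda^*$ in the interior of the range where all tilts exist, and let $R_n^*$ be the $\lambda^*$-tilted mean of $S_n$. For log-concave laws satisfying a non-condensation condition, Cator and Ferrari proved that $\sfX$, conditioned on $S_n=\lfloor R_n^*\rfloor$ or on the corresponding tail event, converges to $\sfX^{\lambda^*}$. We determine how much log-concavity can be given up. Let $e^{\Delta_n}$ be the largest factor by which one of $\nu_1,\dots,\nu_n$ falls below its log-concave envelope. Starting from a nondegenerate log-concave law $\nu$ and changing it at a set of sites of density zero, we make the conditioned sequence converge to a prescribed wrong tilt $\sfX^\lambda$, although the non-condensation condition holds. (For tail events, $\lambda$ and $\lambda^*$ cannot lie on opposite sides of $1$.) The least possible value of $\liminf\Delta_n/n$ in such an example is exactly the relative entropy $D(\nu^\lambda|\nu^{\lambda^*})$. Conversely, for arbitrary laws the limit is $\sfX^{\lambda^*}$ whenever $(1+\Delta_n)/Q_n\to0$, where $Q_n$ sums the overlaps of the first $n$ tilted laws with their unit shifts. The total variation error on a fixed block is $O(\sqrt{(1+\Delta_n)/Q_n})$, and finite systems with one modified site attain this order.

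\section{Introduction}
\label{sec1}

Take independent variables $X_i$ with laws $\nu_i$ on $\ZZ_+=\{0,1,\dots\}$, and force the sum of the first $n$ of them to reach the value that would be its mean under an exponential tilt of parameter $\lambda^*$. The Gibbs conditioning principle (GCP) asserts that, in the limit, the variables are independent and tilted by $\lambda^*$. Cator and Ferrari \cite{CF} proved it for log-concave $\nu_i$, with no uniformity in $i$, under a growth condition on the log-Laplace transform of the sum, \eqref{cond} below. Their proof rests on Efron's monotonicity theorem \cite{Efron}, which they apply to exactly log-concave laws, and it gives no rate.

We ask how far the hypothesis and the conclusion can be improved. The \emph{defect} of a law is the largest gap between its logarithm and the concave envelope of its logarithm. Let $\Delta_n$ be the largest defect among the first $n$ laws. Suppose first that all sites have the same nondegenerate log-concave law $\nu$, except for a set of \emph{impurities} of density zero. Theorem \ref{thm1} constructs impurities that drive the conditioned sequence to another tilt $\lambda$, and shows that the least defect needed is asymptotic to $nD(\nu^\lambda|\nu^{\lambda^*})$. Theorem \ref{thm2} shows that the GCP survives any defect $\Delta_n=o(n)$. It applies to arbitrary sequences, once $n$ is replaced by a sum of overlaps $Q_n$ tending to infinity, and it gives a total variation bound. Theorem \ref{thm3} shows that this bound has the optimal order jointly in the block length, the number of variables and the defect. Finally, it is left undecided in \cite{CF} whether divergence of the tilted variance can replace \eqref{cond}. Corollary \ref{cor} shows that it can when the defects are bounded, and that it is then necessary unless all variables are constant.

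For identically distributed variables the GCP is classical, see Csisz\'ar \cite{Csiszar}. Diaconis and Freedman \cite{DF} obtained, under regularity assumptions, the rate $\ell/n$ for blocks of length $\ell$. For non-identical laws, Fricker and Tibi \cite{FT} use a local central limit theorem and Rabenoro \cite{Rabenoro} uses Edgeworth expansions. Gaussian approximation is not available in the setting of \cite{CF} or in ours, since a single variable may carry almost all the variance.

Condensation for homogeneous and inhomogeneous product measures is reviewed by Chleboun and Grosskinsky \cite{CG}. The closest precedent that we know for the mechanism of Theorem \ref{thm1} is the zero-range process with size-dependent rates of Grosskinsky and Sch\"utz \cite{GS}, where a barrier proportional to the volume makes the ensembles inequivalent. In Theorem \ref{thm1} the laws do not depend on $n$, and the lower bound holds for every choice of impurities.

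The positive results have two ingredients. The first, Proposition \ref{local}, bounds the point probabilities of a sum near its mean in terms of the \emph{largest} defect of the summands, where a direct comparison with log-concave laws would involve the sum of the defects. This is analogous to the Shapley--Folkman bound of Aubin and Ekeland \cite{AE} on duality gaps. We prove it with the covariance kernel of Cacoullos and Papathanasiou \cite{CP}; the idea of bounding a density through such a kernel appears in Nourdin and Viens \cite{NV}. The second, Lemma \ref{smooth}, is a quantitative version of the ratio limit argument of Chung and Erd\H{o}s \cite{CE}, written with the overlaps of Mineka \cite{Mineka}.

Section \ref{sec2} states the results. Section \ref{sec3} derives the upper bounds on the conditioned measures from the two ingredients, and Section \ref{sec4} constructs the examples. Section \ref{sec5} proves Corollary \ref{cor} and Proposition \ref{local}.

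\section{The threshold}
\label{sec2}

Let $\nu_1,\nu_2,\dots$ be probabilities on $\ZZ_+$. As in \cite[Section 2]{CF}, put
\[
Z_i^\lambda:=\sum_x\lambda^x\nu_i(x),\qquad
\lambda^{\max}:=\sup\{\lambda:Z_i^\lambda<\infty\text{ for all }i\},\qquad
\nu_i^\lambda(x):=\frac{\lambda^x\nu_i(x)}{Z_i^\lambda}.
\]
The sequence $\sfX^\lambda$ has independent coordinates $X_i^\lambda$ with laws $\nu_i^\lambda$. Its restriction to a finite set $A$ is $\sfX_A^\lambda$, with sum $S_A^\lambda$. We write $[n]:=\{1,\dots,n\}$ and $S_n^\lambda:=S^\lambda_{[n]}$, and omit $\lambda$ when it equals $1$.

Fix $\lambda^*\in(0,\lambda^{\max})$, let $R_n^*:=E(S_n^{\lambda^*})$, and let $\cE_n$ be one of the three sequences of events
\begin{equation}\label{events}
\{S_n=\lfloor R_n^*\rfloor\};\qquad
\{S_n>R_n^*\},\ \text{if }\lambda^*>1;\qquad
\{S_n<R_n^*\},\ \text{if }\lambda^*<1.
\end{equation}
The GCP is the convergence of finite dimensional distributions
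\[
P(\sfX\in\cdott|\,\cE_n)\tonw P(\sfX^{\lambda^*}\in\cdott).
\]
With $M_n(t):=\log E(e^{tS_n})$ and $t^*:=\log\lambda^*$, the non-condensation condition of \cite{CF} reads
\begin{equation}\label{cond}
M_n(t^*\pm\eps)-M_n(t^*)\mp\eps M_n'(t^*)\to\infty
\quad\text{for all }\eps\in(0,\log\lambda^{\max}-t^*).
\end{equation}

\paragraph{Defect and overlap}
The defect $\delta(p)$ of a probability $p$ on $\ZZ$ is the least $\delta\ge0$ such that
\begin{equation}\label{defect}
p(x)^{\frac{z-y}{z-x}}\,p(z)^{\frac{y-x}{z-x}}\le e^\delta p(y)
\qquad\text{for all integers }x<y<z,
\end{equation}
and it is infinite if there is no such $\delta$. A law with finite defect is supported on an interval. We call $p$ log-concave if $\delta(p)=0$, which includes the laws considered in \cite{CF}. Tilts, translations and reflections preserve the defect. Define
\[
\Delta_n:=\max_{i\le n}\delta(\nu_i),\qquad
q_i:=\sum_x\nu_i^{\lambda^*}(x)\wedge\nu_i^{\lambda^*}(x+1),\qquad
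Q_n:=\sum_{i\le n}q_i.
\]
If $\Delta_n<\infty$ and $S_n$ is not constant, then $R_n^*$ lies strictly between the endpoints of the interval supporting $S_n$, so that $P(\cE_n)>0$. Relative entropy is denoted $D(p'|p):=\sum_xp'(x)\log(p'(x)/p(x))$.

\begin{Theorem}[Wrong limits and their exact cost]\label{thm1}
Let $\nu$ be a log-concave probability on $\ZZ_+$, not a point mass. Let $\lambda\ne\lambda^*$ be positive numbers below the radius of convergence of its generating function. Assume $\lambda\ge1$ in the second case of \eqref{events}, and $\lambda\le1$ in the third.
\begin{itemize}
\item[\rm(a)] There is a sequence with $\nu_i=\nu$ for all but $O(n^{2/3})$ of the indices $i\le n$, the other laws being supported on finite intervals, such that \eqref{cond} holds, $\Delta_n/n\to D(\nu^\lambda|\nu^{\lambda^*})$, and
\begin{equation}\label{wrong}
P(\sfX\in\cdott|\,\cE_n)\tonw P(\sfX^{\lambda}\in\cdott).
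\end{equation}
\item[\rm(b)] If a sequence has $\nu_i=\nu$ on a set of density one, has $\lambda^{\max}>\max\{\lambda,\lambda^*\}$, and satisfies \eqref{wrong}, then
\[
\liminf_{n\to\infty}\frac{\Delta_n}{n}\ge D(\nu^\lambda|\nu^{\lambda^*}).
\]
\end{itemize}
\end{Theorem}

The restriction on $\lambda$ is necessary. Indeed, $P(S_n>R_n^*\,|\,X_i=x)$ is nondecreasing in $x$, so a limiting marginal has a nondecreasing density with respect to $\nu_i$. The third case is symmetric.

As an example, let $\nu$ be a fair coin, let $\lambda^*=3$, and condition on $S_n>R_n^*$. The GCP predicts coins with success probability $3/4$. Sparse impurities, each of them bounded, can replace $3/4$ by any number in $[1/2,1)$. The value $1/2$, for which the conditioning leaves no trace, costs a defect asymptotic to $\frac n2\log\frac43$.

For the positive result, let $d_n(A)$ be the total variation distance between $P(\sfX_A\in\cdott|\,\cE_n)$ and $P(\sfX_A^{\lambda^*}\in\cdott)$. We measure the fluctuations of the block $A$ by
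\[
b_A:=\min\bigl\{b\ge1:E\exp\bigl(|S_A^{\lambda^*}-ES_A^{\lambda^*}|/b\bigr)\le2\bigr\}.
\]
This is finite because $\lambda^*<\lambda^{\max}$, and it is $O(\sqrt{|A|})$ when the sites of $A$ have a common fixed law.

\begin{Theorem}[GCP below the threshold]\label{thm2}
There is a universal constant $C$ such that, for all laws $\nu_i$, all $\lambda^*\in(0,\lambda^{\max})$ and all $A\subset[n]$,
\begin{equation}\label{rate}
d_n(A)\le C\,b_A\sqrt{\frac{1+\Delta_n}{Q_n}},
\end{equation}
provided $\Delta_n<\infty$ and $Q_n>0$. In particular, the GCP holds if $(1+\Delta_n)/Q_n\to0$.
\end{Theorem}

In Theorem \ref{thm1}(a), $Q_n/n$ tends to a positive constant independent of $\lambda$. Letting $\lambda$ approach $\lambda^*$, we obtain counterexamples to the GCP in which $(1+\Delta_n)/Q_n$ has an arbitrarily small positive limit. So the threshold in Theorem \ref{thm2} is sharp. The rate is sharp as well.

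\begin{Theorem}[Optimal rate]\label{thm3}
Let $\nu$ and $\lambda^*$ be as in Theorem \ref{thm1}, and take $\nu_i=\nu$ for $i\ne n$. There are positive constants $c,C,n_0$, depending only on $\nu$ and $\lambda^*$, such that for $n\ge n_0$, $1\le\ell<n$ and $0\le\Delta<\infty$,
\[
c\min\Bigl\{1,\sqrt{\frac{\ell(1+\Delta)}n}\Bigr\}
\le\sup_{\nu_n}d_n([\ell])\le
C\min\Bigl\{1,\sqrt{\frac{\ell(1+\Delta)}n}\Bigr\},
\]
where the supremum runs over the finitely supported laws $\nu_n$ with $\delta(\nu_n)\le\Delta$.
\end{Theorem}

The case $\Delta=0$ shows that one log-concave impurity, chosen according to $n$, already turns the rate $\ell/n$ of \cite{DF} into $\sqrt{\ell/n}$. The last result contains \cite[Theorem 1]{CF} and its converse.

\begin{Corollary}[Bounded defects]\label{cor}
Assume that $\sup_i\delta(\nu_i)<\infty$ and that some $\nu_i$ is not a point mass. In each case of \eqref{events}, the following are equivalent: the GCP; condition \eqref{cond}; $\Var(S_n^{\lambda^*})\to\infty$; and $Q_n\to\infty$.
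\end{Corollary}

\section{Densities of conditioned measures}
\label{sec3}

\paragraph{Change of measure}
Write $Y_i:=X_i^{\lambda^*}$, with law $p_i$, mean $m_i$ and variance $\sigma_i^2$. For $B\subset[n]$, let $T_B$, $m_B$, $\sigma_B^2$ and $Q_B$ be the sums of $Y_i$, $m_i$, $\sigma_i^2$ and $q_i$ over $B$. For $B=[n]$ we write $T$, $m$ and $\sigma^2$, so that $m=R_n^*$. Constants $c,C$ may change from line to line, and are universal unless stated otherwise.

In the three cases of \eqref{events}, let $(k,\varsigma,\rho)$ be respectively
\[
(\lfloor m\rfloor,1,0),\qquad(\lfloor m\rfloor+1,1,1/\lambda^*),\qquad(\lceil m\rceil-1,-1,\lambda^*).
\]
Thus $|k-m|\le1$ and $0\le\rho<1$. Define $w(k+\varsigma j):=\rho^j$ for $j\ge0$, with $0^0=1$, and $w:=0$ elsewhere. Since $\prod_i\nu_i(x_i)$ is proportional to $(\lambda^*)^{-\sum_i x_i}\prod_ip_i(x_i)$, the density of $P(\sfX_A\in\cdott|\,\cE_n)$ with respect to $P(\sfX_A^{\lambda^*}\in\cdott)$, at a configuration with sum $s$, is
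\begin{equation}\label{density}
\frac{Ew(s+T_{[n]\setminus A})}{Ew(T)}.
\end{equation}
We denote by $f_A$ the random variable obtained by putting $s=T_A$, so that $2d_n(A)=\|f_A-1\|_1$.

Let $h_i:=\max_xp_i(x)$. Bound each term of $q_i$ by the value of $p_i$ at the point farther from a fixed mode. Since at most one integer is at distance less than $1/2$ from $m_i$, we get
\begin{equation}\label{qsigma}
q_i\le1-h_i\le P(|Y_i-m_i|\ge1/2)\le4\sigma_i^2.
\end{equation}
The function $e^u-1-u$ is nonnegative, and at least some $c_\eps>0$ for $|u|\ge\eps/2$. Hence the expression in \eqref{cond}, which equals $\sum_{i\le n}\log Ee^{\pm\eps(Y_i-m_i)}$, is at least $\sum_{i\le n}\log(1+c_\eps q_i)$. Therefore
\begin{equation}\label{Qcond}
Q_n\to\infty\quad\text{implies condition \eqref{cond}.}
\end{equation}

\paragraph{The two ingredients}
The next proposition is proven in Section \ref{sec52}. For log-concave laws, sharp forms of \eqref{upper} are in Bobkov, Marsiglietti and Melbourne \cite{BMM}.

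\begin{Proposition}[Point probabilities near the mean]\label{local}
Let $T$ be a sum of $n$ independent integer variables, each with defect at most $\log K<\infty$. Let $m$ and $\sigma^2$ be its mean and variance. Then, for integers $j$ and $d$,
\begin{alignat}{2}
P(T=j)&\le CK^2/\sigma,&&\label{upper}\\
P(T=j)&\ge c/(K^{16}\sigma),&\quad&\text{if }\sigma\ge1,\ |j-m|\le1+c\sigma/K^3,\label{lower}\\
P(T=j+d)&\le CKn^5(1+|d|)^8P(T=j),&&\text{if }|j-m|\le1/2.\label{ratio}
\end{alignat}
\end{Proposition}

The absence of $n$ from \eqref{upper} and \eqref{lower} gives the optimal rate. The first power of $K$ in \eqref{ratio} gives the exact constant in Theorem \ref{thm1}(b). The second ingredient needs no assumption on the defects.

\begin{Lemma}[Smoothing]\label{smooth}
Let $F:\ZZ\to[0,1]$, let $1\le L\le Q_B/64$, and put $v(s):=EF(s+T_B)+e^{-L}$. Then
\[
|\log v(s+1)-\log v(s)|\le5\sqrt{L/Q_B},\qquad s\in\ZZ.
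\]
\end{Lemma}

\begin{proof}
Write $Q:=Q_B$, $\theta:=\sqrt{L/Q}\le1/8$ and $r_i(x):=p_i(x)\wedge p_i(x+1)$. The variables
\[
U:=\sum_{i\in B}\frac{r_i(Y_i)}{p_i(Y_i)},\qquad U':=\sum_{i\in B}\frac{r_i(Y_i-1)}{p_i(Y_i)}
\]
have mean $Q$ and independent terms in $[0,1]$. Shifting $Y_i$ by one in the $i$th term gives
\begin{equation}\label{balance}
E[UF(s+1+T_B)]=E[U'F(s+T_B)].
\end{equation}
The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $Ee^{\pm\theta(U-Q)}\le e^{\theta^2Q}=e^L$. Since $x^+\le e^{\theta x}/\theta$ and $\theta^2Q\ge1$,
\[
E(|U-Q|-2\theta Q)^+\le2e^{-L}/\theta\le2\theta Qe^{-L}.
\]
Thus $|E[(U-Q)F(s+T_B)]|\le2\theta Qv(s)$ for every $s$, and the same holds for $U'$. By \eqref{balance},
\[
|v(s+1)-v(s)|\le2\theta\,(v(s+1)+v(s)).
\]
The lemma follows from $(1+2\theta)/(1-2\theta)\le e^{5\theta}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Put $b:=b_A$ and $K:=e^{\Delta_n}$. Since $d_n(A)\le1$, it is enough to show that, for a large universal $C_0$,
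\begin{equation}\label{L2}
\|f_A-1\|_2\le Cb\sqrt{(1+\Delta_n)/Q_n}\qquad\text{if }Q_n\ge C_0b^2(1+\Delta_n).
\end{equation}
The definition of $b$ gives $\sigma_A^2\le2b^2$, so $Q_A\le8b^2$ by \eqref{qsigma}. As $q_i\le1$, we can split $[n]\setminus A$ into two sets $B_1,B_2$ with $Q_{B_1},Q_{B_2}\ge Q_n/3$. Label them so that $\sigma_{B_2}\ge\sigma_{B_1}$. By \eqref{qsigma}, $\sigma_{B_2}^2\ge Q_n/12\ge2b^2\ge\sigma_A^2$. Hence $\sigma\ge1$ and $\sigma_{B_2}^2\ge\sigma^2/3$.

Let $\gamma:=\min\{1,1/(\sigma(1-\rho))\}$. Applying \eqref{upper} to $T_{B_2}$ and \eqref{lower} to $T$, we get
\[
\bar w:=\sup_sEw(s+T_{B_2})\le CK^2\gamma,\qquad
Ew(T)\ge\frac{c}{K^{16}\sigma}\sum_{0\le j\le c\sigma/K^3}\rho^j\ge\frac{c\gamma}{K^{19}},
\]
where we used $\sum_{0\le j\le x}\rho^j\ge\frac12\min\{x,1/(1-\rho)\}$. So $Ew(T)\ge e^{-L}\bar w$ with $L:=C_1(1+\Delta_n)$, for a universal $C_1\ge1$ that does not depend on $C_0$.

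Apply Lemma \ref{smooth} to the set $B_1$ and the function $F(s):=Ew(s+T_{B_2})/\bar w$. With $u:=v-e^{-L}$ we have $f_A=u(T_A)/Eu(T_A)$ and $Eu(T_A)\ge e^{-L}$. In particular $Ev(T_A)\le2Eu(T_A)$. By the lemma, the piecewise linear extension $\varphi$ of $\log v$ has Lipschitz constant at most $\kappa/b$, where $\kappa:=5b\sqrt{3L/Q_n}$. For large $C_0$ we have $\kappa\le1/6$.

Put $\Phi:=\exp(\varphi(T_A)-\varphi(m_A))$ and $\xi:=|T_A-m_A|/b$. By convexity, $|\Phi-1|\le e^{\kappa\xi}-1\le2\kappa e^{\xi/2}$. Since $Ee^\xi\le2$, this gives $\|\Phi-1\|_2\le3\kappa$ and $E\Phi\ge1/2$. As $\Phi$ is a constant multiple of $v(T_A)$,
\[
\|f_A-1\|_2=\frac{\sqrt{\Var v(T_A)}}{Eu(T_A)}\le\frac{2\sqrt{\Var\Phi}}{E\Phi}\le12\kappa.
\]
This is \eqref{L2}.
\end{proof}

\paragraph{Entropy bound}
Above the threshold, the largest defect still controls the total entropy of the log-concave sites.

\begin{Proposition}[Entropy and the largest defect]\label{entropy}
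There is a constant $C$, depending only on $\lambda^*$, with the following property. If $\Delta_n<\infty$, the laws $\nu_i$ with $i\in A\subset[n]$ are log-concave, and $\sigma_A\ge C$, then
\[
D\bigl(P(\sfX_A\in\cdott|\,\cE_n)\,\big|\,P(\sfX_A^{\lambda^*}\in\cdott)\bigr)\le\Delta_n+C\log(n+b_A+\Delta_n).
\]
\end{Proposition}

\begin{proof}
Let $B:=[n]\setminus A$ and $K:=e^{\Delta_n}$, and let $j$ be an integer nearest to $m_B$. Then $|k-j-m_A|\le3/2$, and $P(T_B=j)>0$ by \eqref{ratio}. Apply \eqref{lower} to $T_A$, whose summands have defect zero. For large $\sigma_A$ this gives
\[
Ew(T)\ge P(T_A=k-j)\,P(T_B=j)\ge c\,P(T_B=j)/b_A.
\]
On the other hand, \eqref{ratio} applied to $T_B$ gives
\[
Ew(s+T_B)\le CKn^5P(T_B=j)\sum_{i\ge0}\rho^i(3+i+|s-m_A|)^8.
\]
So $f_A\le CKn^5b_A^9(1+\xi)^8$, where $\xi:=|T_A-m_A|/b_A$ and $C$ depends only on $\rho$.

The entropy $D:=E(f_A\log f_A)$ is finite, because $f_A\le1/Ew(T)$. The entropy inequality gives $E(f_A\xi)\le D+\log Ee^\xi\le D+1$. By Jensen's inequality,
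\[
D\le\Delta_n+\log(Cn^5b_A^9)+8\log(2+D).
\]
Bounding the last term by $D/2+C$ shows that $D\le C(n+b_A+\Delta_n)$. Insert this in the last term to conclude.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(b)]
We may assume that every $\Delta_n$ is finite. Take $A:=\{i\le n:\nu_i=\nu\}$, so that $|A|/n\to1$, $\sigma_A\to\infty$ and $b_A=O(\sqrt n)$. Given $\cE_n$, the variables in $A$ are exchangeable. As in \cite{Csiszar}, we use the superadditivity of relative entropy with respect to a product measure. For a fixed $i$ with $\nu_i=\nu$, Proposition \ref{entropy} then gives
\[
|A|\;D\bigl(P(X_i\in\cdott|\,\cE_n)\,\big|\,\nu^{\lambda^*}\bigr)\le\Delta_n+O(\log(n+\Delta_n)).
\]
Divide by $n$, and use \eqref{wrong} and the lower semicontinuity of relative entropy.
\end{proof}

\section{Impurities}
\label{sec4}

We construct the tilted laws $p_i$. This is enough, since a finitely supported $p_i$ on $\ZZ_+$ is the $\lambda^*$-tilt of its own $1/\lambda^*$-tilt.

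Formula \eqref{density} makes sense for laws on $\ZZ$. It is preserved when one variable and $k$ are translated by the same integer, and also when all variables, $k$ and $\varsigma$ change sign. The only property of $k$ used below is $|k-m|\le1$. So we are free to reflect $\nu^{\lambda^*}$, construct the impurities, reflect back, and translate the support of each impurity to start at $0$. We denote by $p$ the law $\nu^{\lambda^*}$ or its reflection, and call the sites with law $p$ \emph{regular}. Constants in this section may depend on $\nu$, $\lambda^*$ and, in Section \ref{sec41}, on $\lambda$.

\subsection{Convergence to a wrong tilt}
\label{sec41}

Each impurity has two distant atoms, separated by a flat valley. Under the conditioning, the last impurity is trapped at one atom. We choose the means so that the remaining variables must then add up to a value that is typical for the tilt $\lambda$. The valley is just deep enough to make this cheaper than leaving the atom.

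\begin{proof}[Proof of Theorem \ref{thm1}(a)]
Let $t:=\log(\lambda/\lambda^*)$. The restriction on $\lambda$ says that $\rho':=\rho e^{-\varsigma t}\le1$. Reflection changes the signs of both $t$ and $\varsigma$, so we may assume $t>0$. Let $P'$ be the product measure with marginals proportional to $e^{ty}p_i(y)$. Let $\alpha$ be the mean of a regular variable under $P$, and let $\beta$ and $v>0$ be its mean and variance under $P'$. Then
\[
D:=D(\nu^\lambda|\nu^{\lambda^*})=t\beta-\log\sum_ye^{ty}p(y).
\]

\emph{The laws.} Put
\[
n_j:=\lfloor j^{3/2}\rfloor,\qquad \eta_j:=\exp(-Dn_j-n_j^{3/4}).
\]
The impurities are the sites $n_j$ with $j\ge j_0$. Their laws are
\[
p_{n_j}(y):=a_j\one\{y=0\}+a_j'\one\{y=3^j\}+\frac{\eta_j}{3^j+1}\one\{0\le y\le3^j\},
\]
where $a_j$ and $a_j'$ are determined by $a_j+a_j'=1-\eta_j$ and by the mean
\begin{equation}\label{means}
m_{n_j}=3^{j-1}+(\beta-\alpha)(n_j-n_{j-1}-1).
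\end{equation}
Since $a_j\to2/3$ and $a_j'\to1/3$, we can choose $j_0$ so that both are at least $1/4$ for $j\ge j_0$. By \eqref{defect}, $\delta(p_{n_j})$ is within $\log4$ of $\log((3^j+1)/\eta_j)$. Hence $\Delta_n/n\to D$. The regular sites have a fixed positive overlap, so \eqref{cond} follows from \eqref{Qcond}.

From now on let $n_j\le n<n_{j+1}$, so that $j\sim n^{2/3}$ and $n-n_j=O(n^{1/3})$. Let $n'$ be the number of regular sites in $[n]$. Summing \eqref{means} and adding $\alpha n'$, we obtain
\begin{equation}\label{target}
k=\beta n'+\sum_{j_0\le i<j}3^i+O(n^{1/3}).
\end{equation}
Fix $\ell\ge0$ and $s\in\ZZ$, take $n$ large, and let $V$ be the sum of the $Y_i$ with $\ell<i\le n$ and $i\ne n_j$. The numerator of \eqref{density} for $A=[\ell]$ is
\begin{equation}\label{three}
Ew(s+V+Y_{n_j})=a_jEw(s+V)+a_j'Ew(s+V+3^j)+O(\eta_j).
\end{equation}

\emph{The upper atom.} The impurities are nonnegative and $p$ has two-sided exponential moments, so $P(V\le-3^j/4)\le\exp(Cn-c3^j)$. By \eqref{target}, $k\le3^j/2+O(n)$. Hence $V>-3^j/4$ implies $s+V+3^j-k\ge3^j/5$, and then $w(s+V+3^j)\le\rho^{3^j/5}$. Since $3^j/n\to\infty$, the second term of \eqref{three} is $O(\eta_j)$.

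\emph{The lower atom.} Let $w'$ be defined as $w$, with $\rho'$ in place of $\rho$. A change of measure gives
\begin{equation}\label{change}
Ew(s+V)=e^{t(s-k)}\,E(e^{tV})\,E'w'(s+V).
\end{equation}
The probabilities $P'(Y_{n_i}\ne3^i)\le4(e^{-t3^i}+\eta_i)$ are summable. So the sum of nonnegative terms $\sum_{i\ge j_0}(3^i-Y_{n_i})$ is finite $P'$-almost surely. By \eqref{target}, under $P'$ the variable $s+V-k$ is therefore the sum of three terms: a centered sum of $n-o(n)$ regular variables, an independent tight variable, and a deterministic $O(n^{1/3})$.

The regular variables have span one. The local limit theorem for identically distributed variables shows that $\sqrt{2\pi vn}\,P'(s+V=k+x)$ is bounded uniformly in $n$ and $x$, and tends to $1$ for each fixed $x$. Using this if $\rho'<1$, and the central limit theorem if $\rho'=1$, we get
\[
E'w'(s+V)\sim\gamma_n:=
\begin{cases}
(1-\rho')^{-1}(2\pi vn)^{-1/2},&\rho'<1,\\
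1/2,&\rho'=1.
\end{cases}
\]

\emph{Comparison.} Let $\Lambda_n:=e^{-tk}\prod_{i\le n,\,i\ne n_j}Ee^{tY_i}$. From $Ee^{tY_{n_i}}\ge e^{t3^i}/4$ and \eqref{target},
\[
\Lambda_n\ge\exp(-Dn-O(n^{2/3})).
\]
Hence $\eta_j=o(\gamma_n\Lambda_n)$, and \eqref{three} and \eqref{change} give
\[
Ew(s+T_{[n]\setminus[\ell]})\sim a_j\gamma_n\Lambda_n\,\frac{e^{ts}}{Ee^{tT_{[\ell]}}}.
\]
The case $\ell=s=0$ gives the denominator of \eqref{density}. So \eqref{density} converges, for every $s$, to $e^{ts}/Ee^{tT_{[\ell]}}$. This is the density of $P'$ on the first $\ell$ coordinates, and \eqref{wrong} follows.
\end{proof}

\subsection{A single impurity}
\label{sec42}

\begin{proof}[Proof of Theorem \ref{thm3}]
The upper bound follows from Theorem \ref{thm2}, since $b_{[\ell]}\le C\sqrt\ell$ and $Q_n\ge cn$.

For the lower bound, assume by reflection that $\varsigma=1$. Let $\bar T:=T_{[n-1]}-m_{[n-1]}$ and $\zeta:=k-m\in[-1,1]$. Let $\Gamma$ be an independent variable with $P(\Gamma=i)=(1-\rho)\rho^i$, $i\ge0$. By \eqref{density}, the mean of $\bar T$ under the conditioned measure is
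\[
\widehat E\,\bar T=\frac{E[\bar T\,p_n(m_n+\zeta+\Gamma-\bar T)]}{E\,p_n(m_n+\zeta+\Gamma-\bar T)}.
\]
We claim that, for large $n$ and $0\le\Delta\le n$, some finitely supported $p_n$ with defect at most $\Delta$ satisfies
\begin{equation}\label{shift}
\widehat E\,\bar T\ge c\sqrt{n(1+\Delta)}.
\end{equation}

\emph{Large defect.} By nondegeneracy and the central limit theorem, there is $c_1\in(0,1/e)$ such that, for every $r\ge1$, a centered sum of $r$ regular variables exceeds $c_1\sqrt r$ with probability at least $c_1$. Put
\[
K:=e^\Delta,\qquad J:=\Bigl\lfloor\frac{\Delta}{2\log(1/c_1)}\Bigr\rfloor,\qquad d:=\frac{c_1}2\sqrt{nJ}-3.
\]
Choose $\Delta_0$ so that $\Delta\ge\Delta_0$ implies $J\ge1$ and $(1-\rho)(K-1)\ge\sqrt K$. For $\Delta_0\le\Delta\le n$, split $[n-1]$ into $J$ blocks of size at least $n/(4J)$. This shows that
\begin{equation}\label{tail}
P(\bar T\ge d+3)\ge c_1^J\ge K^{-1/2}.
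\end{equation}

Let $p_n$ be proportional to $K$ on $[0,N]$ and to $1$ on $(N,N']$, where $N'$ is the least integer for which $m_n\ge N+d+1$. Its defect is at most $\Delta$. Adding one point to the support raises the mean by at most one, so $d':=m_n+\zeta-N\in[d,d+3]$. Also $N'\ge2m_n\ge2N$, since $p_n$ is nonincreasing on $[0,N']$.

Let $H:=\{\bar T\ge d'+\Gamma\}$. On the event $|d'+\Gamma-\bar T|\le N$, the weight $p_n(N+d'+\Gamma-\bar T)$ is proportional to $1+(K-1)\one_H$. Letting $N\to\infty$ with $n$ and $K$ fixed,
\[
\widehat E\,\bar T=\frac{(K-1)E[\bar T;H]}{1+(K-1)P(H)}+o(1)\ge\frac d2+o(1),
\]
because $\bar T\ge d$ on $H$, and $(K-1)P(H)\ge1$ by \eqref{tail}. Taking $N$ large proves \eqref{shift} for $\Delta\ge\Delta_0$.

\emph{Small defect.} For $\Delta<\Delta_0$, take the log-concave law $p_n(y)\propto\psi(y/\sqrt n)$, where $\psi(x):=(3a-x)\one\{0\le x\le3a\}$. Then $m_n/\sqrt n\to a$. Let $\mathcal N$ be the centered normal limit of $\bar T/\sqrt n$. Since $\psi$ is bounded and almost everywhere continuous, and $\bar T/\sqrt n$ is uniformly integrable,
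\[
\frac{\widehat E\,\bar T}{\sqrt n}\to\frac{E[\mathcal N(2a+\mathcal N);\,-2a\le\mathcal N\le a]}{E\psi(a-\mathcal N)}.
\]
The numerator tends to $E\mathcal N^2>0$ as $a\to\infty$. Fixing $a$ large completes the proof of \eqref{shift}.

\emph{From the mean to total variation.} Let $\eps:=\sqrt{\ell(1+\Delta)/n}$ and $f:=f_{[\ell]}$. By \eqref{L2}, there is $\eps_0\in(0,1)$ such that $\|f-1\|_2\le C\eps$ whenever $\eps\le\eps_0$. In that range take $p_n$ as in \eqref{shift}, and put $U:=(T_{[\ell]}-m_{[\ell]})/\sqrt\ell$. Exchangeability and H\"older's inequality give
\[
c\eps\le\frac{\sqrt\ell}{n-1}\,\widehat E\,\bar T=E[(f-1)U]\le\|f-1\|_1^{1/2}\,\|f-1\|_2^{1/2}\,\|U\|_4.
\]
Since $\|U\|_4\le C$, we conclude that $\|f-1\|_1\ge c\eps$.

Finally, the supremum in the theorem is nondecreasing in $\ell$ and $\Delta$. If $\eps>\eps_0$ and $n$ is large, decrease $\Delta$, and then $\ell$ if necessary, until $\eps\in[\eps_0/2,\eps_0]$, and apply the previous case.
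\end{proof}

\section{Local estimates}
\label{sec5}

\subsection{One dimensional measures}
\label{sec51}

Let $Y$ have law $p$ on $\ZZ$, with $\delta(p)\le\log K$. Let $x_0$ be a mode and $h:=p(x_0)$. The bound \eqref{decay} below shows that all moments are finite. Denote the mean and variance by $m$ and $\sigma^2$, and put $\mu:=E|Y-m|$ and
\[
G(y):=\sum_{x>y}(x-m)p(x)=\sum_{x\le y}(m-x)p(x).
\]
Using the first expression for $y\ge m$ and the second for $y<m$, we see that
\begin{equation}\label{Gbasic}
0\le G(y)\le E\bigl[|Y-m|;\,|Y-m|\ge|y-m|\bigr]\le\mu\le\sigma.
\end{equation}
Summation by parts gives $\sum_yG(y)=\sigma^2$.

\begin{Lemma}[Tails, moments and kernel]\label{one}
We have
\begin{gather}
p(x)\le CKh(1-h)\,e^{-h|x-x_0|/(4K)}\qquad\text{for }x\ne x_0,\label{decay}\\
\sigma^2\le CK^4(1-h)/h^2,\qquad E(Y-m)^4\le CK^6(\sigma^2+\sigma^4),\label{moments}
\end{gather}
and, for all integers $y$,
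\begin{align}
G(y)&\le CK\bigl(1+\mu^2+(y-m)^2\bigr)p(y),\label{G1}\\
G(y)&\le CK\bigl(\sigma^2+(y-m)^2\bigr)p(y).\label{G2}
\end{align}
\end{Lemma}

\begin{proof}
For $a<y<x$ with $p(a)>0$, inequality \eqref{defect} can be written in the two forms
\begin{equation}\label{forms}
\frac{p(x)}{p(a)}\le\Bigl(\frac{Kp(y)}{p(a)}\Bigr)^{\frac{x-a}{y-a}},\qquad
p(x)\le Kp(y)\Bigl(\frac{p(x)}{p(a)}\Bigr)^{\frac{x-y}{x-a}}.
\end{equation}
To prove \eqref{decay}, assume by translation and reflection that $x_0=0<x$. Let $W:=\lceil eK/h\rceil\le4K/h$. Some $y\in\{1,\dots,W\}$ has $p(y)\le1/W\le h/(eK)$. The first form, with $a=0$, gives $p(x)\le he^{-x/W}$ for $x>W$. Thus $p(x)\le he^{1-x/W}$ for all $x>0$. The second form, with $a=0$ and $y=1$, now gives $p(x)\le eKp(1)e^{-(x-1)/W}$, which is also true for $x=1$. Since $p(1)\le h\wedge(1-h)\le2h(1-h)$, we obtain \eqref{decay}.

Summing \eqref{decay} gives $E|Y-x_0|^r\le CK^{r+2}(1-h)/h^r$ for $r=2,4$. Chebyshev's inequality gives $1/h\le C(1+\sigma)$, and $1-h\le\min\{1,4\sigma^2\}$ by \eqref{qsigma}. This proves \eqref{moments}.

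For \eqref{G1}, let $L:=1+2\mu+|y-m|$. By Markov's inequality, there is an integer $a$ with $|a-m|\le2\mu$ and $p(a)\ge1/(4L)$. If $Kp(y)\ge p(a)/e$, then $G(y)\le L\le4eKL^2p(y)$. Otherwise $0<|y-a|\le L$. When $y>a$, the first form in \eqref{forms} gives $p(x)\le Kp(y)e^{-(x-y)/L}$ for $x\ge y$, so
\[
G(y)\le Kp(y)\sum_{i\ge0}(L+i)e^{-i/L}\le CKL^2p(y).
\]
When $y<a$, argue symmetrically with the second expression for $G$.

If $\sigma\ge1/4$ or $|y-m|\ge1/2$, then \eqref{G2} follows from \eqref{G1}. In the remaining case all integers other than $y$ are at distance at least $1/2$ from $m$. Hence $p(y)\ge1-4\sigma^2\ge3/4$ and $G(y)\le2\sigma^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If $Q_n\to\infty$, the other three statements follow from Theorem \ref{thm2}, \eqref{Qcond} and \eqref{qsigma}. Assume now that $Q_n$ is bounded. We show that all three fail.

Let $\log K$ bound the defects, and let $x_i$ be a mode of $p_i$. By \eqref{defect}, a step away from $x_i$ multiplies $p_i$ by at most $K$. So $q_i\ge(1-h_i)/K$, which gives $\sum_i(1-h_i)<\infty$ and $\inf_ih_i>0$. By \eqref{decay},
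\[
\sum_iE\bigl(e^{\eps|Y_i-x_i|}-1\bigr)<\infty\qquad\text{for small }\eps>0.
\]
Hence $\sum_i\sigma_i^2$ and $\sum_i\log Ee^{\eps(Y_i-m_i)}$ are finite. So the variance is bounded and \eqref{cond} fails.

Moreover, $W_n:=\sum_{i\le n}(Y_i-x_i)$ is eventually constant almost surely, and converges in $L^1$ to a nonconstant variable $W$. The support of $W$ is the increasing union of the supports of the $W_n$, hence an interval. The integer $k-\sum_{i\le n}x_i$ is within $1$ of $EW_n$. Along a subsequence it equals a constant $k_0$ with $|k_0-EW|\le1$. Since $EW$ lies strictly between the endpoints of the support, $0<P(W=k_0)<1$.

Let $w_0$ be the weight $w$ with $k_0$ in place of $k$. By \eqref{density} and bounded convergence, the conditioned measures converge along the subsequence to the measure with density $w_0(W)/Ew_0(W)$ with respect to the law of $\sfX^{\lambda^*}$. This density is not constant, because $w_0$ takes the value $1$ only at $k_0$. So the GCP fails.
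\end{proof}

\subsection{Sums}
\label{sec52}

Let $T=Y_1+\dots+Y_n$ be as in Proposition \ref{local}. We attach the index $i$ to the quantities of Section \ref{sec51} for $Y_i$, and keep $m$ and $\sigma^2$ for $T$. Constant summands may be discarded. By \eqref{G1}, $G_i$ vanishes outside the support of $p_i$. Put $\tau_i:=G_i(Y_i)/p_i(Y_i)$ and $U_i:=j-(T-Y_i)$. Conditioning the $i$th term on $T-Y_i$ gives the identity
\begin{equation}\label{kernel}
E[T-m;\,T>j]=\sum_iEG_i(U_i)=E\Bigl[\sum_i\tau_i;\,T=j\Bigr].
\end{equation}

\begin{proof}[Proof of \eqref{upper}]
The inequality of Miroshnikov and Rogozin \cite{MR}, applied to independent integer variables with all interval lengths equal to $1/2$, states that
\[
\max_jP(T=j)\le C\Bigl(\sum_i\frac{P(Y_i\ne Y_i')}{h_i^2}\Bigr)^{-1/2},
\]
where $Y_i'$ is an independent copy of $Y_i$ and $C$ is universal. Now use $P(Y_i\ne Y_i')\ge1-h_i$ and the first bound in \eqref{moments}.
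\end{proof}

\begin{proof}[Proof of \eqref{lower}]
Since $\sigma\ge1$, \eqref{moments} gives $E(T-m)^4\le CK^6\sigma^4$. By H\"older's inequality,
\[
2E(T-m)^+=E|T-m|\ge\frac{\sigma^3}{(E(T-m)^4)^{1/2}}\ge\frac{c\sigma}{K^3}.
\]
By reflection we may assume $j\le m$. The left side of \eqref{kernel} is then at least $E(T-m)^+-(m-j-1)^+$. This is at least $c\sigma/K^3$, if the constant defining the range of $j$ in \eqref{lower} is small enough. The Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\frac{c\sigma^2}{K^6}\le P(T=j)\sum_{i,i'}E[\tau_i\tau_{i'};\,T=j].
\end{equation}
It remains to bound the double sum by $CK^{10}\sigma^3$.

By \eqref{Gbasic}, $G_i/\sigma_i^2$ is a probability bounded by $1/\sigma_i$. For $i\ne i'$, the term in \eqref{CS} is $\sigma_i^2\sigma_{i'}^2$ times the value at $j$ of the convolution of three probabilities: $G_i/\sigma_i^2$, $G_{i'}/\sigma_{i'}^2$ and the law of $T-Y_i-Y_{i'}$. One of $\sigma_i^2$, $\sigma_{i'}^2$ and $\sigma^2-\sigma_i^2-\sigma_{i'}^2$ is at least $\sigma^2/3$. Using \eqref{upper} in the last case, one of the three probabilities is bounded by $CK^2/\sigma$. So the off-diagonal terms add up to at most $CK^2\sigma^3$.

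If $\sigma_i^2\le\sigma^2/2$, apply \eqref{upper} to $T-Y_i$, and then \eqref{G2} and \eqref{moments}:
\[
E[\tau_i^2;\,T=j]\le\frac{CK^2}\sigma E\tau_i^2\le\frac{CK^{10}}\sigma(\sigma_i^2+\sigma_i^4).
\]
These terms add up to at most $CK^{10}\sigma^3$. At most one index remains. For it, \eqref{G2}, \eqref{Gbasic} and \eqref{moments} give
\[
E[\tau_i^2;\,T=j]\le\sup_{y:\,p_i(y)>0}\frac{G_i(y)^2}{p_i(y)}\le CK\bigl(\sigma_i^3+E|Y_i-m_i|^3\bigr)\le CK^4\sigma^3.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{ratio}]
Let $\bar\mu:=1+\sum_i\mu_i$. We first show that
\begin{equation}\label{poly}
P(T=j)\ge\frac c{Kn\bar\mu^4}.
\end{equation}
We may assume $P(T=j)\le1/2$ and, by reflection, $j\le m$. As $|T-m|\ge1/2$ on $\{T\ne j\}$, the left side of \eqref{kernel} equals $E(T-m)^+\ge1/8$. Note that $E|U_i-m_i|\le\bar\mu$ and $Ep_i(U_i)=P(T=j)$. Put $L:=16\bar\mu^2$. Use \eqref{G1} when $|U_i-m_i|\le L$, and otherwise use $G_i\le\mu_i$ and Markov's inequality. This gives
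\[
\frac18\le\sum_i\Bigl(CKL^2P(T=j)+\frac{\mu_i\bar\mu}L\Bigr)\le CKnL^2P(T=j)+\frac1{16},
\]
which proves \eqref{poly}.

By reflection it suffices to prove \eqref{ratio} for $d\ge1$. Let $a_i$ be a maximizer of $\tilde p_i(y):=p_i(y)e^{-y/d}$. If there is none, the supremum is approached as $y\to-\infty$, and we put $a_i:=-\infty$. In both cases, for each $y\ge a_i+d$ there is an integer $a\le y-d$ with $\tilde p_i(a)\ge\tilde p_i(y)$. Since $\tilde p_i$ satisfies \eqref{defect} with $e^\delta=K$, we get $\tilde p_i(y)\le K\tilde p_i(y-d)$, that is, $p_i(y)\le eKp_i(y-d)$. Therefore
\begin{equation}\label{move}
P(T=j+d,\ Y_i\ge a_i+d)\le eK\,P(T=j).
\end{equation}

If $\sum_i(a_i+d)\le j+d$, then $T=j+d$ forces $Y_i\ge a_i+d$ for some $i$. Summing \eqref{move} over $i$ proves \eqref{ratio} in this case.

Otherwise all $a_i$ are finite and $\sum_i(m_i-a_i)\le nd$. By the definition of $a_i$, we have $p_i(a_i-x)\le e^{-x/d}$ for $x\ge0$, so $E(a_i-Y_i)^+\le\sum_{x\ge1}xe^{-x/d}\le d^2$. Hence
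\[
\sum_i\mu_i\le2\sum_iE|Y_i-a_i|=2\sum_i(m_i-a_i)+4\sum_iE(a_i-Y_i)^+\le6nd^2.
\]
Now \eqref{poly} gives $P(T=j+d)\le1\le CKn^5d^8P(T=j)$.
\end{proof}

\end{document}
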